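# The Feedback Cost of Spreading Code Optimization and Adaptation: Exact Limits for Long Codes in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much feedback is needed to optimize jointly the spreading codes of many users, and to keep them optimized while the channel fades. There are $K$ equal-power users with codes of length $N$. Their channels are independent $P\times N$ matrices with i.i.d. Rayleigh entries, known at a receiver that broadcasts over an error-free link. We let $P\to\infty$ with $K/P\to\beta$ and consider objectives, such as the sum capacity, that depend on the singular values of the composite signature matrix. For long codes ($N/P\to\infty$) the answers are exact. In a static channel, the least feedback that produces a given singular value distribution is its relative free entropy. Under Gauss–Markov fading, the least feedback rate that maintains the distribution is its relative free Fisher information, and the distribution maximizing the sum capacity has a closed form. Both limits are approached with binary codes, in polynomial time, by a random search that uses shared randomness. The converses hold for every $N$ and for complex-valued codes.**

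***Index Terms*—Discrete stochastic approximation, finite-rate feedback, free entropy, free Fisher information, spreading code optimization, tracking.**

## I. Introduction

Two reference points for code-division multiple-access (CDMA) systems are well understood: random signatures [2], [3] and optimally designed signatures [4]. In a fading channel, a designed signature set is of use only while it matches the channel. What the users can gain over random signatures is therefore set by how quickly the receiver can tell them to change their codes.

Krishnamurthy, Wang, and Yin [1] treated the choice of binary spreading codes as a discrete stochastic optimization problem. Their receiver tests random candidates and feeds back the index of a preferred code, for one user or several. They bound the tracking error when the optimal code is postulated to be a slow Markov chain, and they study autoregressive fading by simulation. Their algorithm stores one number for every candidate, and no converse is given. This leaves two questions. What is the best performance that any scheme can maintain at a given fading speed? Can a random search over binary codes reach it without exponential effort?

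In [5], [6], exact large-system formulas are obtained for choosing one code with finite feedback in a static channel. In [7], quantized precoding is analyzed for one multiantenna user. In [8], a base station broadcasts common feedback to several multiantenna users; the optimum is left open, and the sum rate of a suboptimal strategy is approximated. For time-varying channels, [9] feeds back the better of two perturbations of a beamformer, and [10], [11] study quantized feedback under correlated fading. To our knowledge, matching converse and achievability results have not been available for the joint optimization of many codes, either with or without time variation.

We give such results for long codes and i.i.d. Rayleigh channel matrices. The setting differs from that of [1], where the channels have a few taps and the objective is estimated from noisy data. Our algorithms use exact channel knowledge at the receiver. Our converses also cover receivers that know less.

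Several ingredients come from elsewhere. That control requires at least as much information as the uncontrolled system dissipates is the principle of [12] and, in a general recent form, [13]. Free entropy and free Fisher information are due to Voiculescu [14], and the former is a known large deviation rate [15], [16]. The reduction of a matrix Dirichlet form to fermions is from [17]. The interpretation of eigenvalue repulsion as mean curvature appears in [18]. Repeated selection among shared random vectors is used for source coding in [19], and for reversing a diffusion in [20]. The new contributions are the two coding theorems, the explicit tracking optimum, and the proof that a finite-rate binary search attains them. That proof must deal with the dependence between the codes and the channel created by all earlier selections.

The rest of the paper is organized as follows. Section II formulates the problem. Section III presents the search and the coding theorem for static channels. Section IV presents a constant step-size version and the main result, the coding theorem for fading channels. Section V gives closed-form examples, and Section VI concludes. The proofs are in four appendices.

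## II. System Description and Problem Formulation

### A. Notation

- Logarithms are natural. Limits are taken as $P\to\infty$ with $K/P\to\beta\in(0,\infty)$.
- $m=\min(P,K)$, $a=|P-K|$, and $\bar m=\min(1,\beta)$.
- $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$, with norm $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.
- $\sigma(X)\in\mathbb R^m$ lists the singular values of $X\in\mathbb C^{P\times K}$ in decreasing order.
- $\gamma$ is the law of an array of i.i.d. $\mathcal{CN}(0,1)$ variables.
- $\operatorname{dist}$ is the bounded-Lipschitz distance between finite measures.
- $c_M$ is the expected maximum of $M\ge2$ independent standard normal variables, and $\kappa_M=2\log M/c_M^2$. As $M\to\infty$, $\kappa_M\to1$.

### B. Signal Model

User $k$ has a code $s_k\in\{+1,-1\}^N$ and a channel $H_k\in\mathbb C^{P\times N}$, where $H=(H_1,\dots,H_K)$ has law $\gamma$. The received vector is

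$$\mathbf r=\sqrt{\mathsf{snr}/P}\;X\mathbf b+\mathbf n,\qquad X=N^{-1/2}[H_1s_1,\dots,H_Ks_K],\tag{1}$$

with independent unit-power symbols $\mathbf b$ and unit-variance white Gaussian noise $\mathbf n$. In the converses, $s_k$ may be any complex vector with $\|s_k\|^2=N$.

For $y\in\mathbb R^m$ put $\mu_y=P^{-1}\sum_i\delta_{y_i/\sqrt P}$. The *spectrum* of $X$ is $\mu_X=\mu_{\sigma(X)}$. Limiting spectra are measures of mass $\bar m$ on $[0,\infty)$. Without feedback, $X\sim\gamma$ and $\mu_X$ tends to the Marchenko–Pastur law $\mu_0$, whose density is

$$\frac1\pi\sqrt{[2(1+\beta)-v(x)]_+},\qquad v(x)=x^2+\frac{(1-\beta)^2}{x^2}.$$

*Example—Sum Capacity:* The sum capacity per dimension is $\int f\,d\mu_X$ with $f(x)=\log(1+\mathsf{snr}\,x^2)$.

*Example—Linear MMSE Receivers:* Let $\mathrm{SINR}_k$ be the signal-to-interference-plus-noise ratio of the linear minimum mean-square error (MMSE) detector. Then $P^{-1}\sum_k\mathrm{SINR}_k/(1+\mathrm{SINR}_k)=\int f\,d\mu_X$ with $f(x)=\mathsf{snr}\,x^2/(1+\mathsf{snr}\,x^2)$. Maximizing this minimizes the total MMSE.

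### C. Feedback

The receiver knows the channel causally and broadcasts to the users without error. All terminals share randomness that is independent of the channel. The codes are functions of this randomness and of the messages received so far.

*Optimization.* The channel is static, and one message with at most $e^{BP^2}$ values is sent. A spectrum $\mu$ is *attainable with budget $B$* if some sequence of schemes has $\mathbf E\operatorname{dist}(\mu_X,\mu)\to0$.

*Adaptation.* The entries of $H(t)$ are independent stationary Gauss–Markov processes:

$$H(t+u)=e^{-u/2}H(t)+\sqrt{1-e^{-u}}\;W,\tag{2}$$

where $W\sim\gamma$ is independent of the past. Thus time is measured in coherence times. At times $0,\varepsilon,2\varepsilon,\dots$ the receiver sends one of $M$ indices, and the codes are constant between these times. The designer may choose any $\varepsilon$ and $M$, depending on $P$, with $\log M\le R\varepsilon P^2$. A spectrum $\mu$ is *sustainable at rate $R$* if some sequence of schemes has

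$$\lim_{P\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E\operatorname{dist}(\mu_{X(t)},\mu)\,dt=0.$$

The answers involve two convex functionals. The *relative free entropy* is $\chi(\mu)=\mathcal I(\mu)-\mathcal I(\mu_0)$, where

$$\mathcal I(\mu)=\int\big(x^2-2|1-\beta|\log x\big)\,d\mu(x)-\iint\log|x^2-z^2|\,d\mu(x)\,d\mu(z).\tag{3}$$

The functional $\mathcal I$ is convex, has compact level sets, and is minimized by $\mu_0$ [16, Ch. 5]. The *relative free Fisher information* is

$$\Phi(\mu)=\int_0^\infty\Big[\frac{\pi^2}{3}\rho(x)^3+v(x)\rho(x)\Big]dx-2\beta\tag{4}$$

if $\mu$ has a density $\rho$, and is infinite otherwise. We identify densities with measures. A density is *regular* if it is $C^1$ with compact support in $(0,\infty)$.

## III. Discrete Stochastic Approximation for Spreading Code Optimization

### A. Rationale

Let $\mathcal W=\{y:y_1>\dots>y_m>0\}$. Let $\mathcal A$ be the list of linear forms containing $y_i-y_j$ and $y_i+y_j$ twice for each $i<j$, and $2a+1$ copies of each $y_i$. It has $2PK-m$ members, which we identify with their coefficient vectors. Under $\gamma$, the density of $\sigma(X)$ on $\mathcal W$ is proportional to $e^{-\mathcal E}$, where

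$$\mathcal E(y)=\|y\|^2-\sum_{\alpha\in\mathcal A}\log\alpha(y).$$

Define

$$g(y)=-\tfrac12\nabla\mathcal E(y)=-y+\frac12\sum_{\alpha\in\mathcal A}\frac{\alpha}{\alpha(y)}.\tag{5}$$

The following picture motivates the algorithms and is made precise in Appendix B. The matrices with singular values $y$ form a surface of codimension $m$ in a space of real dimension $2PK$. A small isotropic perturbation is therefore almost tangent to the surface. Fading for a time $\tau$ displaces the singular values by about $\tau g(y)/2$, and so does flipping a fraction $\tau/4$ of the chips at random.

Keeping the best of $M$ random flip patterns adds a displacement of length $c_M\sqrt{\tau/2}$ in a direction of our choice. If

$$\tau=\tau(y)\triangleq\frac{c_M^2}{2\|g(y)\|^2},\tag{6}$$

this displacement can be taken to be $-\tau g(y)$. The net effect of the flips is then to run the fading backward for a time $\tau$.

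The next lemma supplies a finite-dimensional target.

*Lemma 1:* For every regular $\rho$ there are vectors $y\in\mathcal W$, indexed by $P$, such that $\mu_y\to\rho$, $\|g(y)\|_\infty=O(\sqrt P)$, and

$$\frac{\|g(y)\|^2}{P^2}\to\Phi(\rho),\qquad\limsup\frac{\mathcal E(y)-\min\mathcal E}{P^2}\le\chi(\rho).$$

### B. The Search Algorithm

Both algorithms repeat the following procedure.

**Procedure Search$(y,\tau)$**

*Step 1—**Sampling:*** Use the shared randomness to generate $M$ independent candidate code sets. Each is obtained from the current one by flipping every chip independently with probability $p=(1-e^{-\tau/2})/2$.

*Step 2—**Evaluation:*** Compute a singular value decomposition $X=U\operatorname{diag}(\sigma)V^*$ and put $G=U\operatorname{diag}(g(y))V^*$. Give the score $\langle G,X'\rangle$ to a candidate with composite signature matrix $X'$.

*Step 3—**Acceptance:*** Broadcast the index of a candidate with the smallest score. The users adopt it.

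A call uses $\log M$ nats of feedback, one singular value decomposition, and $O(MNP^2)$ further arithmetic operations.

**Algorithm 1 (Multiuser code optimization)**

*Step 0—**Initialization:*** Fix a regular $\rho$ and $\eta>0$. Let $y^{(0)}$ be the vector in Lemma 1. As long as $\|g(y^{(l)})\|>\eta P$, set $\tau_l=\tau(y^{(l)})$ and define $y^{(l+1)}\in\mathcal W$ by

$$y^{(l+1)}=y^{(l)}+\tfrac12\tau_l\,g(y^{(l+1)}).\tag{7}$$

Let $n$ be the last index with $\|g(y^{(n)})\|>\eta P$, or $0$ if there is none. Start from any fixed binary codes.

*Step 1—**Search:*** For $l=n-1,\dots,0$, run Search$(y^{(l+1)},\tau_l)$.

The solution of (7) is the minimizer of the strictly convex function $\mathcal E(y)+(2/\tau_l)\|y-y^{(l)}\|^2$. The schedule does not depend on the channel and is computed offline.

### C. Convergence and Optimality

*Proposition 1:* Let $N/P\to\infty$, with $\rho$, $M$, and $\eta$ fixed. Algorithm 1 uses at most $(\kappa_M\chi(\rho)+o(1))P^2$ nats. Its output satisfies $\limsup\mathbf E\operatorname{dist}(\mu_X,\rho)\le C\eta$, where $C$ depends only on $\beta$.

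*Theorem 1:* Let $B>0$.

i) For any $N=N(P)$, and even with complex codes, a spectrum attainable with budget $B$ satisfies $\chi(\mu)\le B$.

ii) If $N/P\to\infty$, every $\mu$ with $\chi(\mu)\le B$ is attainable with binary codes.

## IV. Adaptive Discrete Stochastic Approximation

### A. Constant Step-Size Algorithm

**Algorithm 2 (Multiuser code adaptation)**

*Step 0—**Initialization:*** Fix a regular $\rho$, take $y$ from Lemma 1, and set $\varepsilon=\tau(y)$. Start from any fixed binary codes.

*Step 1—**Search:*** At each time $0,\varepsilon,2\varepsilon,\dots$, run Search$(y,\varepsilon)$ on the current channel.

The algorithm keeps no occupation probabilities. Its only state is the current code set.

### B. Tracking Analysis

*Proposition 2:* Let $N/P\to\infty$, with $\rho$ and $M$ fixed. The normalized feedback rate $\log M/(\varepsilon P^2)$ of Algorithm 2 tends to $\kappa_M\Phi(\rho)$. Moreover,

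$$\mathbf E\operatorname{dist}(\mu_{X(t)},\rho)\le Ce^{-t/2}+o(1)$$

uniformly in $t\ge0$.

Pairwise comparison ($M=2$) thus comes within the factor $\kappa_2=2\pi\log2\approx4.36$ of the following limit, and the factor tends to one as $M$ grows.

*Theorem 2:* Let $R>0$.

i) For any $N=N(P)$, and even with complex codes, a spectrum sustainable at rate $R$ satisfies $\Phi(\mu)\le R$.

ii) If $N/P\to\infty$, every $\mu$ with $\Phi(\mu)\le R$ is sustainable with binary codes.

In both theorems, any fixed accuracy is reached with a constant $M$. The number of calls of Search is $O(P^2)$, in total for optimization and per coherence time for adaptation.

*Corollary 1:* Let $f$ be Lipschitz, $B,R>0$, and $N/P\to\infty$. The best limiting value of $\mathbf E\int f\,d\mu_X$ with budget $B$ is $\sup\{\int f\,d\mu:\chi(\mu)\le B\}$. The best limiting long-run average at rate $R$ is $\sup\{\int f\,d\mu:\Phi(\mu)\le R\}$. For arbitrary $N$, these are upper bounds.

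If $f$ is also strictly increasing, the second supremum is attained by

$$\boxed{\;\rho_\lambda(x)=\frac1\pi\sqrt{\Big[c+\lambda f(x)-x^2-\frac{(1-\beta)^2}{x^2}\Big]_+}\;}\tag{8}$$

where $c\in\mathbb R$ and $\lambda>0$ are chosen so that $\int\rho_\lambda=\bar m$ and $\Phi(\rho_\lambda)=R$.

*Remark:* The ratio $N/P$ may grow arbitrarily slowly, but it cannot stay bounded if part ii) is to hold for all $B$ and $R$. If $N\le AP$, the operator norms of the $H_k$ force $\int x^2d\mu\le\beta(1+\sqrt A)^2$ for every limiting spectrum.

*Remark:* The converses use only that, for fixed codes, $X$ is an orthogonal projection of the Gaussian channel array, up to an isometry. They therefore also hold for single-antenna multicarrier CDMA with binary codes and independently fading subcarriers.

## V. Examples

Throughout this section, $N/P\to\infty$.

*Example 1: Sum Capacity Under Fading.* The largest long-run sum capacity per dimension at feedback rate $R$ is

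$$\frac1\pi\int_0^\infty\log(1+\mathsf{snr}\,x^2)\sqrt{\big[c+\lambda\log(1+\mathsf{snr}\,x^2)-v(x)\big]_+}\;dx,$$

with $c$ and $\lambda$ as in Corollary 1. At $\lambda=0$ this is the spectral efficiency of random spreading [3]. The least total MMSE is obtained in the same way from the second objective in Section II-B.

*Example 2: Trading Feedback for Dimensions.* Let $\beta<1<r$. Suppose the receiver had $rP$ dimensions, with the same signal power per dimension and no feedback. The spectrum would have density

$$\rho(x)=\frac1\pi\sqrt{[2(r+\beta)-x^2-(r-\beta)^2/x^2]_+}.$$

Rescaling the identity $\Phi(\mu_0)=0$ gives $\int[\pi^2\rho^3/3+(x^2+(r-\beta)^2/x^2)\rho]\,dx=2r\beta$. Also, $\int\rho/x^2\,dx=\beta/(r-\beta)$. Hence the $P$-dimensional system can sustain the same spectrum if and only if

$$R\ge\frac{\beta(r-1)^2}{r-\beta}.$$

At load $\beta=1/2$, the effect of doubling the receiver costs $P^2/3$ nats per coherence time.

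## VI. Concluding Remarks

For long codes in i.i.d. Rayleigh channels, reaching a spectrum costs its relative free entropy, and holding it costs its relative free Fisher information. Binary codes lose nothing against complex codes, and random search loses nothing against exhaustive search. The required feedback is of order $P^2$, although the channel has $NPK$ coefficients.

The exact limits for bounded $N/P$ remain open, as do those for unequal powers and for channels with few taps. We have also not analyzed the algorithms under channel estimation errors.

## Appendix A: Preliminaries and Proof of Lemma 1

In the appendices, $c$ and $C$ are positive constants that may depend on $\beta,\rho,M,\eta$. These constants and all $o(1)$ terms are uniform in the codes, the state $X$, and the iteration number.

Call $y\in\mathcal W$ *tame* if $\|g(y)\|_\infty\le C\sqrt P$. For $0<\delta<1$, let $\mathcal A_\delta(y)$ be the sublist of forms with $\alpha(y)<\delta\sqrt P$. Let $g^\delta(y)$ be (5) with these forms omitted. Let $y^\star$ minimize $\mathcal E$.

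*Lemma 2:* The following hold, with $q\in\{2,\infty\}$.

a) $\|y-y^\star\|_q\le\|g(y)\|_q$, and $\mathbf E\|\sigma(X)-y^\star\|^2\le m/2$ for $X\sim\gamma$.

b) In (7), $\|g(y^{(l+1)})\|_q\le\|g(y^{(l)})\|_q$.

c) If $y$ is tame, then $\|y\|_\infty\le C\sqrt P$ and $|\mathcal A_\delta(y)|\le C\sqrt\delta P^2$.

*Proof:* We have

$$g(y)-g(y')=-(I+\Lambda)(y-y'),\qquad\Lambda=\frac12\sum_\alpha\frac{\alpha\alpha^T}{\alpha(y)\alpha(y')}.$$

The matrix $\Lambda$ is positive semidefinite and diagonally dominant. Thus $\|(I+u\Lambda)z\|_q\ge\|z\|_q$ for $u\ge0$. Taking $y'=y^\star$ gives the first claim in a). Equation (7) gives $[I+\frac12\tau_l(I+\Lambda)]g(y^{(l+1)})=g(y^{(l)})$, which proves b).

Integration by parts gives $\mathbf E\langle\nabla\mathcal E(\sigma),\sigma-y^\star\rangle=m$. The integrand is at least $2\|\sigma-y^\star\|^2$, which completes a). Since $\mathbf E\sigma_1\le C\sqrt P$, part a) bounds $\|y^\star\|_\infty$, and then $\|y\|_\infty$, by $C\sqrt P$.

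Finally, put $w_i=(m+1-i)/m$. Every $\alpha(w)$ is positive, and

$$\sum_\alpha\frac{\alpha(w)}{\alpha(y)}=2\langle w,g(y)+y\rangle\le CP^{3/2}.$$

At most $C\sqrt\delta P^2$ forms have $\alpha(w)<\sqrt\delta$. Every other member of $\mathcal A_\delta(y)$ contributes at least $(\delta P)^{-1/2}$ to the sum. This proves c). □

*Lemma 3:* Let $F$ be $\chi$ or $\Phi$. If $F(\mu)<\infty$, there are regular $\rho_j\to\mu$ with $\limsup F(\rho_j)\le F(\mu)$.

*Proof:* Restrict $\mu$ to $[1/L,L]$ and renormalize. As $L\to\infty$, the values of $F$ converge by dominated convergence. For $\Phi$, mollify the resulting density, which converges in $L^3$. For $\chi$, mollify in the variable $x^2$. The logarithmic energy does not increase, because it is convex and translation invariant in that variable. The single integral in (3) converges. □

Put $\bar{\mathcal E}=P^{-2}(\mathcal E+\frac12|\mathcal A|\log P)$. We use the standard lower bounds from the large deviation theory of Wishart matrices [15], [16, Ch. 5]:

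$$\bar{\mathcal E}(y)\ge\tfrac12\int x^2d\mu_y-C,\qquad\mu_y\to\mu\ \Longrightarrow\ \liminf\bar{\mathcal E}(y)\ge\mathcal I(\mu).\tag{9}$$

The first holds because $x^2$ dominates the logarithms. For the second, write $\bar{\mathcal E}$ as a double sum over $i\ne j$ and truncate its kernel at level $L$. Adding the diagonal then costs $O(L/P)$. Let $P\to\infty$ and then $L\to\infty$.

For regular $\rho$, choose $x_1>\dots>x_m$ in its support with $\int_{x_i}^\infty\rho=\bar m(i-\frac12)/m$, and put $z=\sqrt P\,x$. Since $|x_i-x_j|\ge c|i-j|/P$, the logarithmic kernel is uniformly integrable. Hence $\bar{\mathcal E}(z)\to\mathcal I(\rho)$. Together with (9) and Lemma 3, this gives

$$\min\bar{\mathcal E}\to\mathcal I(\mu_0).\tag{10}$$

*Proof of Lemma 1:* Extend $\rho$ evenly to $\mathbb R$, and put

$$h(x)=\text{p.v.}\!\int_{\mathbb R}\frac{\rho(u)}{x-u}\,du,\qquad g_\rho(x)=-x+\frac{|1-\beta|}{x}+h(x).$$

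The identity $\int_{\mathbb R}h^2\rho=\frac{\pi^2}{3}\int_{\mathbb R}\rho^3$ is in [14]. Symmetrizing the double integrals gives $\int_{\mathbb R}xh\rho=2\bar m^2$ and $\int_{\mathbb R}h\rho/x=0$. Since $\bar m(\bar m+|1-\beta|)=\beta$, expanding the square yields

$$\int_0^\infty g_\rho^2\,\rho\,dx=\Phi(\rho).\tag{11}$$

Let $y$ minimize $\mathcal E(y)+2\sqrt P\sum_ig_\rho(x_i)y_i$, so that $g(y)_i=\sqrt P\,g_\rho(x_i)$. The function $g_\rho$ is continuous on the support of $\rho$. Hence $y$ is tame and $\|g(y)\|^2/P^2\to\Phi(\rho)$.

We next compare $y$ with $z$. For small fixed $\delta$, Riemann approximation and the Lipschitz continuity of $\rho$ give

$$\|g^\delta(z)-g(y)\|_\infty\le(C\delta+o(1))\sqrt P,\qquad|\mathcal A_\delta(z)|\le C\delta P^2.$$

In $\langle y-z,g(y)-g^\delta(z)\rangle$, each form outside $\mathcal A_\delta(z)$ contributes a nonpositive term. Each form inside contributes $\alpha(y-z)/(2\alpha(y))\le\frac12$. Therefore

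$$\|y-z\|^2\le C\delta P^2+(C\delta+o(1))P\|y-z\|.$$

As $\delta$ is arbitrary, $\|y-z\|=o(P)$, and so $\mu_y\to\rho$. Convexity gives $\mathcal E(y)\le\mathcal E(z)+2\langle g(y),z-y\rangle=\mathcal E(z)+o(P^2)$. Now use (10). □

## Appendix B: Analysis of One Search Step

For a real quadratic form $Q$ on $\mathbb C^{P\times K}$, let $\|Q\|=\sup_{\|Z\|=1}|Q(Z)|$. Call a random matrix $Z$ *$t$-isotropic* if $\mathbf E\|Z\|^4\le C$ and, uniformly in $Q$,

$$\mathbf EQ(Z)=\tfrac t2\operatorname{tr}Q+o(1)\|Q\|.\tag{12}$$

The next lemma holds for all code sets simultaneously. This is what allows the codes to depend arbitrarily on the channel.

*Lemma 4:* Let $N/P\to\infty$. There is a set $\mathcal G$ of channels with $\gamma(\mathcal G)\to1$ and the following property. Fix $H\in\mathcal G$, any binary codes, a tame $y$ with $\|g(y)\|\ge cP$, and $\tau\in[c/P^2,C/P^2]$. Then Search$(y,\tau)$ returns $e^{-\tau/2}X+Z_\star$, where $Z_\star$ is $\tau$-isotropic. Uniformly over $\|\Gamma\|_{\rm op}\le\sqrt P$,

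$$\mathbf E\langle\Gamma,Z_\star\rangle=-c_M\sqrt{\tau/2}\;\frac{\langle\Gamma,G\rangle}{\|G\|}+o(1).\tag{13}$$

*Proof:* Put $b=\sqrt{P/N}\to0$, and view the columns $h_{kj}$ of $H_k$ as vectors in $\mathbb R^{2P}$. Define $\mathcal G$ by three conditions:

- (G1) $\|\frac2N\sum_jh_{kj}h_{kj}^T-I\|_{\rm op}\le Cb$ for every $k$.
- (G2) $\sum_{j\in J}\langle u,h_{kj}\rangle^2\le CNb\log(1/b)$ for every $k$, every unit vector $u$, and every $J$ with $|J|\le bN$.
- (G3) $\sum_{k,j}\|h_{kj}\|^4\le NKP^2/b$.

The singular values of a real standard Gaussian $n\times d$ matrix, $n\ge d$, lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [21]. Union bounds over $k$ and over the at most $(e/b)^{bN}$ sets $J$ show that (G1) and (G2) hold with probability tending to one. Markov's inequality does the same for (G3).

A candidate has the form $e^{-\tau/2}X+Z$, with

$$Z=\sum_{k,j}(\omega_{kj}-p)\,\xi_{kj}.$$

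Here the $\omega_{kj}$ are independent Bernoulli$(p)$ variables. The matrix $\xi_{kj}$ has $k$th column $-2s_{kj}h_{kj}/\sqrt N$ and is zero elsewhere. By (G1), the covariance operator $\mathcal C$ of $Z$ differs from $\frac\tau2I$ by $o(\tau)$ in operator norm. Since $\tau PK=O(1)$, $Z$ satisfies (12). By independence and (G3),

$$\operatorname{Var}Q(Z)\le\|Q\|^2\Big(p\sum_{k,j}\|\xi_{kj}\|^4+2\operatorname{tr}\mathcal C^2\Big)\le C\|Q\|^2(b+P^{-2}).$$

The matrix $Z_\star$ is one of $M$ copies of $Z$, so $\mathbf E|Q(Z_\star)-\mathbf EQ(Z)|^2\le M\operatorname{Var}Q(Z)$. This proves (12) for $Z_\star$. Taking $Q=\|\cdot\|^2$ bounds its fourth moment.

For (13), consider the pair $(\langle\Gamma,Z\rangle,\langle G,Z\rangle)$. Its covariance matrix is $\tau/2$ times the Gram matrix of $\Gamma$ and $G$, up to $o(1)$. This matrix is bounded, and its second diagonal entry is bounded away from zero.

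We check Lindeberg's condition for either coordinate. The columns of $\Gamma$ and $G$ have norm at most $C\sqrt P$. So the coefficient of $\omega_{kj}-p$ is at most $Cb|\langle u_k,h_{kj}\rangle|$ in absolute value, for some unit vector $u_k$. By (G1), for each $k$ it exceeds a fixed level $\ell>0$ for at most $Cb^2N/\ell^2$ indices $j$. For large $P$, this number is less than $bN$. By (G2), those terms have total variance at most

$$CpKb^2\cdot Nb\log(1/b)\le Cb\log(1/b)\to0.$$

Take any sequence of admissible data, and pass to a subsequence on which the covariance matrix converges. The $M$ independent pairs then converge jointly to Gaussian pairs. Ties have probability zero in the limit, and the selected coordinate has bounded second moment. Hence its mean converges to the Gaussian value, which by linear regression is the limit of the right side of (13). The sequence was arbitrary, so the error is uniform. □

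To measure the distance from the target, let $\psi(u)=u^2$ for $|u|\le\sqrt P$ and $\psi(u)=2\sqrt P|u|-P$ otherwise. Put

$$D_y(X)=\sum_i\psi(\sigma_i(X)-y_i).$$

By the Cauchy–Schwarz inequality,

$$\operatorname{dist}(\mu_X,\mu_y)\le2\sqrt{D_y(X)}/P.\tag{14}$$

*Lemma 5:* Let $y$ be tame, let $y+d\in\mathcal W$ with $\|d\|\le C/P$, and let $0<t\le C/P^2$. Put $\theta=e^{-t/2}$ and fix $X=U\operatorname{diag}(\sigma)V^*$. Let $w_i$ be the projection of $\theta(\sigma_i-y_i)$ onto $[-\sqrt P,\sqrt P]$, and put $\Gamma=U\operatorname{diag}(w)V^*$. If $Z$ is $t$-isotropic, then

$$\mathbf ED_{y+d}(\theta X+Z)\le\theta D_y(X)+2\mathbf E\langle\Gamma,Z\rangle+t\langle w,g(y)\rangle-2\langle w,d\rangle+o(1).\tag{15}$$

*Proof:* By unitary invariance and transposition, assume that $U$ and $V$ are identities and $P\ge K$. Write $Y=\operatorname{diag}(y)$.

*A bound for any choice of target matrix.* The function

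$$\mathcal H(A)=\sum_i\psi(\sigma_i(A))=\min_L\big\{\|A-L\|^2+2\sqrt P\|L\|_*\big\}$$

is convex and vanishes at zero. Mirsky's theorem [22] states that $|\sigma(A)-\sigma(A')|$ is weakly majorized by $\sigma(A-A')$. Hence $D_{y+d}(X')\le\mathcal H(X'-Y')$ whenever $\sigma(Y')=y+d$.

At $A=\theta(X-Y)$, the minimizing $L$ is $A-\Gamma$, and $\mathcal H(A)\le\theta\mathcal H(X-Y)=\theta D_y(X)$. Using this same $L$ at $\theta X+Z-Y'$ gives

$$D_{y+d}(\theta X+Z)\le\theta D_y(X)+2\langle\Gamma,\Delta\rangle+\|\Delta\|^2,\qquad\Delta=Z+\theta Y-Y'.\tag{16}$$

*Rotating the target.* We choose $Y'$ to absorb most of $Z$. Let $E_{ij}$ denote elementary matrices of the appropriate sizes. For $\zeta\in\{1,\mathrm i\}$, put $\Omega_{ij}=\zeta E_{ij}-\bar\zeta E_{ji}$. Assign to each $\alpha\in\mathcal A$ a matrix $T_\alpha$ and skew-Hermitian matrices $A_\alpha,\tilde A_\alpha$ as follows.

| $\alpha$ | $T_\alpha$ | $A_\alpha$ | $\tilde A_\alpha$ |
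|---|---|---|---|
| $y_i-y_j$ | $(\zeta E_{ij}+\bar\zeta E_{ji})/\sqrt2$ | $-\Omega_{ij}/(\sqrt2\,\alpha(y))$ | $\Omega_{ij}/(\sqrt2\,\alpha(y))$ |
| $y_i+y_j$ | $\Omega_{ij}/\sqrt2$ | $\Omega_{ij}/(\sqrt2\,\alpha(y))$ | $\Omega_{ij}/(\sqrt2\,\alpha(y))$ |
| $y_i$ ($2a$ copies, $K<l\le P$) | $\zeta E_{li}$ | $\Omega_{li}/y_i$ | $0$ |
| $y_i$ (one copy) | $\mathrm iE_{ii}$ | $\mathrm iE_{ii}/y_i$ | $0$ |

The $T_\alpha$ and the $E_{ii}$ form a real orthonormal basis. Direct multiplication gives

$$A_\alpha Y+Y\tilde A_\alpha=T_\alpha,\qquad A_\alpha^2Y+2A_\alpha Y\tilde A_\alpha+Y\tilde A_\alpha^2=-\frac{\operatorname{diag}(\alpha)}{\alpha(y)}.\tag{17}$$

Fix $\delta$. Put $A=\sum_{\alpha\notin\mathcal A_\delta(y)}\langle Z,T_\alpha\rangle A_\alpha$, and define $\tilde A$ in the same way. Each matrix position occurs in at most four terms, so $\|A\|+\|\tilde A\|\le C_\delta\|Z\|/\sqrt P$. Take

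$$Y'=e^A\operatorname{diag}(y+d)\,e^{\tilde A}.$$

Let $\Pi$ be the projection onto the span of the $E_{ii}$ and the $T_\alpha$ with $\alpha\in\mathcal A_\delta(y)$. Taylor's formula and (17) give

$$\Delta=\Pi Z-(1-\theta)Y-\operatorname{diag}(d)-S(Z)-S'(Z),$$

where $S(Z)=\frac12A^2Y+AY\tilde A+\frac12Y\tilde A^2$ and $S'$ is the remainder. The exponentials are unitary and $\|Y\|_{\rm op}\le C\sqrt P$. Hence, for all $Z$,

$$\|S\|_*\le\frac{C_\delta\|Z\|^2}{\sqrt P},\qquad\|S'\|_*\le\frac{C_\delta(\|Z\|^3+\|Z\|)}{P},\qquad\|S+S'\|\le\frac{C_\delta(\|Z\|^2+\|Z\|)}{\sqrt P}.$$

*Taking expectations.* These bounds, (12), and Lemma 2c) give

$$\mathbf E\|\Delta\|^2=\tfrac t2\big(m+|\mathcal A_\delta(y)|\big)+o(1)\le C\sqrt\delta+o(1).$$

Since $\|\Gamma\|_{\rm op}\le\sqrt P$, we have $\mathbf E\langle\Gamma,S'\rangle=o(1)$, and the quadratic form $\langle\Gamma,S(Z)\rangle$ has norm at most $C_\delta$. By (17), its trace is $-\frac12\sum_{\alpha\notin\mathcal A_\delta(y)}\alpha(w)/\alpha(y)$. Also $\Pi\Gamma=\Gamma$. Applying (12) again,

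$$2\mathbf E\langle\Gamma,\Delta\rangle=2\mathbf E\langle\Gamma,Z\rangle+t\langle w,g^\delta(y)\rangle-2\langle w,d\rangle+o(1).$$

Finally, $\alpha(\sigma)\ge0$, and $w_i$ is an odd, nondecreasing, 1-Lipschitz function of $\sigma_i-y_i$. It follows that $\alpha(w)\ge-\alpha(y)$ for each of the three types of form. Thus

$$t\langle w,g^\delta(y)\rangle\le t\langle w,g(y)\rangle+\tfrac t2|\mathcal A_\delta(y)|\le t\langle w,g(y)\rangle+C\sqrt\delta.$$

Substitute into (16), let $P\to\infty$, and then let $\delta\to0$. □

We also need a crude bound that holds for every channel. Let $\Theta=\max_k\|H_k\|_{\rm op}^2/N$, so that $\mathbf E\Theta^2\le C$. Each candidate has covariance at most $C\tau\Theta I$. Therefore $\mathbf E[\langle\Gamma,Z_\star\rangle^2+\|Z_\star\|^2]\le C\Theta$, conditionally on the channel and codes.

Suppose $Z$ is $Z_\star$ times a factor in $[0,1]$, plus independent white Gaussian noise of variance $O(P^{-2})$ per entry. Then (16) with $Y'=U\operatorname{diag}(y+d)V^*$ gives, with the same conditioning,

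$$\mathbf ED_{y+d}(\theta X+Z)\le\theta D_y(X)+C(1+\Theta).\tag{18}$$

The channel has law $\gamma$ at every time, whatever the algorithm does. So the event $H\notin\mathcal G$ contributes at most $C\,\mathbf E[(1+\Theta)1_{\{H\notin\mathcal G\}}]=o(1)$ to the error in each step.

## Appendix C: Proofs of the Converses

### Proof of Theorem 1, Part i)

For each value of the message and of the shared randomness, the corresponding codes give a matrix with law $\gamma$. The law of the selected $X$ is therefore at most $e^{BP^2}\gamma$.

Let $F(z)=\mathcal E(y^\star+z)-\mathcal E(y^\star)$, taken to be infinite outside its domain. For $0<u<1$, convexity gives $F((1-u)z)\le(1-u)F(z)$. Thus $\int e^{-(1-u)F}\le(1-u)^{-m}\int e^{-F}$, and the selected matrix satisfies

$$\mathbf E\exp\big\{u[\mathcal E(\sigma(X))-\min\mathcal E]\big\}\le e^{BP^2}(1-u)^{-m}.$$

Take $u=1-1/P$. By (10) and the inequalities of Markov and Jensen,

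$$\bar{\mathcal E}(\sigma(X))\le\mathcal I(\mu_0)+B+o(1)$$

both with probability tending to one and in expectation. By (9), any sequence of vectors obeying this bound has tight spectra, with all limit points in $\{\chi\le B\}$. Hence the distance from $\mu_X$ to this closed set tends to zero in probability. The same inequalities give $\mathbf E\int x^2d\mu_X=O(1)$. □

### Proof of Theorem 2, Part i)

For a probability law $\nu$, let

$$J(\nu)=\int\big\|\nabla\sqrt{d\nu/d\gamma}\,\big\|^2d\gamma,$$

with the value $+\infty$ when this is undefined. We use three standard facts [23]. The functional $J$ is convex. It does not increase under orthogonal projection. If $\nu_t$ evolves by (2) from a law of finite relative entropy, then

$$\mathrm{KL}(\nu_0\|\gamma)-\mathrm{KL}(\nu_u\|\gamma)=\int_0^uJ(\nu_t)\,dt.$$

Let $\nu_t$ be the conditional law of $H(t)$ given the shared randomness and all indices sent by time $t$. The mutual information $\mathbf E\,\mathrm{KL}(\nu_t\|\gamma)$ is zero before the first index, and it rises by at most $\log M$ with each index. Between indices, $\nu_t$ evolves by (2). Since mutual information is nonnegative,

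$$\int_0^T\mathbf EJ(\nu_t)\,dt\le\lceil T/\varepsilon\rceil\log M.$$

Under this conditioning the codes are fixed, so $X(t)$ is an orthogonal projection of $H(t)$. Let $\nu$ be the law of $X(t)$ averaged over $t\in[0,T]$. By projection and convexity,

$$J(\nu)\le RP^2(1+\varepsilon/T).\tag{19}$$

The following lemma converts (19) into a constraint on the spectrum.

*Lemma 6:* Suppose $a\ge1$. Let $\nu$ be a law on $\mathbb C^{P\times K}$ with $J(\nu)<\infty$, and let $\bar\mu=\mathbf E_\nu\mu_X$. Partition $(0,\infty)$ into intervals $I$ of length $\delta$. Then

$$\frac{J(\nu)}{P^2}\ge\frac{\pi^2}{3\delta^2}\sum_I\Big[\bar\mu(I)-\frac1P\Big]_+^3+\int\Big(x^2+\frac{a^2-1/4}{P^2x^2}\Big)d\bar\mu-\frac{2K}P.\tag{20}$$

*Proof:* Averaging $\nu$ over left and right unitary multiplication preserves $\bar\mu$ and does not increase $J$. So we may assume that $\varphi=\sqrt{d\nu/d\gamma}$ depends only on the singular values. By radial cutoff, radial mollification, and Fatou's lemma, we may also assume that $\varphi$ is smooth with compact support.

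On $(0,\infty)^m$, let

$$\Psi_0(\sigma)\propto\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{a+1/2}e^{-\sigma_i^2/2},$$

normalized so that $\Psi_0^2$ is the density of the unordered singular values under $\gamma$. Up to a constant, $\Psi_0$ is the determinant of the Laguerre functions $s^{a+1/2}e^{-s^2/2}L_j^{(a)}(s^2)$, $0\le j<m$. These are eigenfunctions of $-d^2/ds^2+v_a(s)$, where $v_a(s)=s^2+(a^2-\frac14)/s^2$. Their eigenvalues are $4j+2a+2$, with sum $2m(m+a)=2PK$.

The function $\Psi(\sigma)=\varphi(\operatorname{diag}\sigma)\Psi_0(\sigma)$ is antisymmetric and has unit $L^2$ norm. Integration by parts gives

$$J(\nu)\ge\int\|\nabla_\sigma\varphi\|^2\Psi_0^2=\int\|\nabla\Psi\|^2+\int\sum_iv_a(\sigma_i)\Psi^2-2PK.$$

The last two terms, divided by $P^2$, are the last two terms of (20).

For the first term, let $u_0,u_1,\dots$ be the orthonormal cosine basis of the interval $\sqrt PI$, and put

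$$p_j=m\Big\|\int u_j(\sigma_1)\Psi(\sigma_1,\cdot)\,d\sigma_1\Big\|_{L^2}^2.$$

Then $\sum_jp_j=P\bar\mu(I)$. Antisymmetry gives $p_j\le1$: the projections of $\Psi$ onto $u_j$ in the $m$ different variables are mutually orthogonal and have equal norms. By Parseval's identity,

$$m\int_{\sigma_1\in\sqrt PI}|\partial_1\Psi|^2=\frac{\pi^2}{\delta^2P}\sum_jj^2p_j\ge\frac{\pi^2}{\delta^2P}\int_0^{P\bar\mu(I)}\lfloor s\rfloor^2ds\ge\frac{\pi^2[P\bar\mu(I)-1]_+^3}{3\delta^2P}.$$

Summing over $I$ proves (20). □

If $a=0$, append an independent Gaussian row to $X$ before applying the lemma. This preserves $J$ and does not decrease any singular value. By interlacing, it also preserves the limiting spectra.

Now choose $T=T_P$ with $T_P/\varepsilon\to\infty$. By (19) and (20), the mean spectra $\bar\mu$ have bounded second moments and satisfy $\bar\mu(I)\le C\delta^{2/3}+1/P$. They are therefore tight, and every limit point $\mu$ has no atoms. Let $\rho_\delta$ equal $\mu(I)/\delta$ on each interval $I$. Fatou's lemma gives

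$$\frac{\pi^2}{3}\int\rho_\delta^3\,dx+\int v\,d\mu-2\beta\le R.$$

As $\delta\to0$, the densities $\rho_\delta$ are bounded in $L^3$ and converge weakly to $\mu$. Thus $\mu$ has a density and $\Phi(\mu)\le R$. A sustainable spectrum is such a limit when $T_P$ is large enough. □

Applying the result to fixed codes gives $\Phi(\mu_0)\le0$. By (11) and Lemma 3, $\Phi\ge0$. Since $\Phi$ is strictly convex, $\mu_0$ is its only zero. The density of $\mu_0$ is not $C^1$, so $\Phi(\rho)>0$ for every regular $\rho$.

## Appendix D: Proofs of Achievability and of Corollary 1

### Proof of Proposition 2

By Lemma 1, $\varepsilon P^2\to c_M^2/(2\Phi(\rho))\in(0,\infty)$. This gives the stated rate.

Let $X_n$ be the composite signature matrix just before the update at time $n\varepsilon$. By (2),

$$X_{n+1}=e^{-\varepsilon}X_n+Z,\qquad Z=e^{-\varepsilon/2}Z_\star+\sqrt{1-e^{-\varepsilon}}\;W,$$

where $W\sim\gamma$ is independent of the past and of $Z_\star$. Condition on the past, and suppose $H(n\varepsilon)\in\mathcal G$. By Lemma 4, $Z$ is $2\varepsilon$-isotropic.

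Apply Lemma 5 with $t=2\varepsilon$ and $d=0$. We have $\langle\Gamma,G\rangle=\langle w,g(y)\rangle$, and (6) gives $c_M\sqrt{\varepsilon/2}=\varepsilon\|G\|$. By (13),

$$2\mathbf E\langle\Gamma,Z\rangle=-2\varepsilon\langle w,g(y)\rangle+o(1).$$

This cancels the term $t\langle w,g(y)\rangle$ in (15). Using (18) outside $\mathcal G$, we obtain

$$\mathbf ED_y(X_{n+1})\le e^{-\varepsilon}\,\mathbf ED_y(X_n)+o(1)$$

uniformly in $n$. Since $\mathbf ED_y(X_0)\le CP^2$ and $\varepsilon\ge c/P^2$,

$$\mathbf ED_y(X_n)\le Ce^{-n\varepsilon}P^2+o(P^2).$$

Between updates, (18) gives $\mathbf ED_y(X(t))\le\mathbf ED_y(X_n)+C$. The claim follows from (14) and $\mu_y\to\rho$. □

### Proof of Proposition 1

Write $g_l=g(y^{(l)})$. By Lemma 2b), all the $y^{(l)}$ are tame with one constant, and $\|g_l\|$ is nonincreasing. Every $\tau_l$ lies in $[c/P^2,C/P^2]$. By convexity and (7),

$$\mathcal E(y^{(l)})-\mathcal E(y^{(l+1)})\ge\tau_l\|g_{l+1}\|^2=\tfrac12c_M^2-\tau_l\big(\|g_l\|^2-\|g_{l+1}\|^2\big).$$

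The subtracted terms sum to $O(1)$. Hence the schedule terminates, and

$$n\le\frac{2}{c_M^2}\big(\mathcal E(y^{(0)})-\min\mathcal E\big)+O(1).$$

Lemma 1 now gives the stated bound on $n\log M$.

For the call with index $l$, apply Lemmas 4 and 5 with $y=y^{(l+1)}$, $t=\tau_l$, and $d=-\frac12\tau_lg_{l+1}$. Up to $o(1)$, the three middle terms on the right of (15) add to

$$2\tau_l\langle w,g_{l+1}\rangle\Big(1-\frac{\|g_l\|}{\|g_{l+1}\|}\Big).$$

This is at most $(C/P)(\|g_l\|-\|g_{l+1}\|)$ in absolute value, and these bounds sum to $O(1)$. Use (18) outside $\mathcal G$ and sum over the $n=O(P^2)$ calls. This gives

$$\mathbf ED_{y^{(0)}}(X_{\rm final})\le\mathbf E\|\sigma(X_{\rm initial})-y^{(n)}\|^2+o(P^2).$$

The initial matrix has law $\gamma$. The stopping rule and Lemma 2a) give $\|y^{(n)}-y^\star\|\le\eta P+O(1/P)$. By Lemma 2a) again, the right side is at most $\eta^2P^2+o(P^2)$. Now apply (14). □

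### Proof of Theorems 1 and 2, Part ii)

Suppose $\Phi(\mu)\le R$. Mixing $\mu$ with a small amount of $\mu_0$ makes the inequality strict. By Lemma 3, there are regular densities $\rho$ arbitrarily close to $\mu$ with $\Phi(\rho)<R$. For each of them, choose $M$ with $\kappa_M\Phi(\rho)<R$ and apply Proposition 2. A diagonal sequence of these schemes sustains $\mu$.

The proof of Theorem 1 is the same, using $\chi$ and Proposition 1 and letting $\eta\to0$ along the diagonal. □

### Proof of Corollary 1

Appendix C shows that, under a finite budget or rate, the mean spectra have bounded second moments. A Lipschitz $f$ is therefore uniformly integrable. Appendix C also places all their limit points in the convex sets $\{\chi\le B\}$ and $\{\Phi\le R\}$, respectively. This gives the upper bounds. Part ii) of each theorem gives achievability.

For $\lambda\ge0$, there is a unique $c$ that gives (8) mass $\bar m$, and it depends continuously on $\lambda$. For each $x$, the value $\rho_\lambda(x)$ minimizes

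$$\frac{\pi^2}{3}r^3+\big(v(x)-\lambda f(x)-c\big)r$$

over $r\ge0$. Hence $\rho_\lambda$ minimizes $\Phi(\mu)-\lambda\int f\,d\mu$ among measures of mass $\bar m$.

The function $\lambda\mapsto\Phi(\rho_\lambda)$ is continuous and vanishes at zero. We claim that it is unbounded. For every regular $\rho$, minimality gives $\int f\rho_\lambda\ge\int f\rho-\Phi(\rho)/\lambda$. Thus $\int f\rho_\lambda\to\bar m\sup f$ as $\lambda\to\infty$. For a strictly increasing Lipschitz $f$, this is impossible if the second moments of the $\rho_\lambda$ stay bounded. The claim follows from (4).

Choose $\lambda>0$ with $\Phi(\rho_\lambda)=R$. Every $\mu$ with $\Phi(\mu)\le R$ then satisfies

$$\lambda\int f\,d\mu\le\lambda\int f\rho_\lambda\,dx+\Phi(\mu)-R\le\lambda\int f\rho_\lambda\,dx.\qquad\square$$
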